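# Entire Lyapunov Functions and the Convergence Rate of Sum of Squares Attractor Approximation for Homogeneous Vector Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones and Peet showed that Sum-of-Squares (SOS) polynomials satisfying $\nabla V^Tf\le 1-V$ certify attractor sets of arbitrarily small volume around an asymptotically stable equilibrium, even when no polynomial Lyapunov function exists. We ask how fast these sets shrink with the degree $d$. Let $f$ be an asymptotically stable homogeneous polynomial vector field of degree $m\ge3$. Let $\gamma$ be the infimum of the orders of the entire functions that tend to infinity on $\mathbb R^n$ and satisfy the same inequality there. We prove that $0\le\gamma\le1$ and that, in every dimension, the standard semidefinite bound on the radius of the attractor is $d^{-1/(m-1+\gamma)+o(1)}$. If $f$ is also a planar focus, the Jones–Peet volume minimization problem has optimal value $d^{-2/(m-1+\gamma)+o(1)}$. On an explicit family of cubic foci, whose solutions all decay like $t^{-1/2}$, this volume exponent takes every value in $(2/3,1]$. For the non-homogeneous system of Ahmadi and El Khadir, the optimal area has exact order $d^{-1/3}$.

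## I. Introduction

Consider an Ordinary Differential Equation (ODE)

$$\dot x(t)=f(x(t)),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is polynomial and the origin is asymptotically stable. Jones and Peet [1] enclose attractors in the $1$-sublevel sets of SOS polynomials that satisfy

$$\nabla V(x)^Tf(x)\le 1-V(x)\quad\text{for all }x\in\Omega,\tag{2}$$

where $\Omega$ is a compact neighbourhood of the attractor inside its basin. They prove that the best enclosure of degree $d$ converges in volume as $d\to\infty$.

Their theorem applies even to equilibria without a polynomial Lyapunov function, such as that of Ahmadi and El Khadir [2]. In Example 3 of [1], however, the computation for this system stalls, and the determinant objective is suggested as one possible cause. This leads to our question. *How small a neighbourhood can be certified at degree $d$, and does the lack of a polynomial Lyapunov function affect the rate?*

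Related hierarchies, with convergence results, appear in [3], [4], [5]. Upper bounds on the rates of general moment-SOS hierarchies are derived in [6]. Under exponential stability, SOS Lyapunov functions exist with a degree bound [7], whose worst-case order is sharp in certain classes [8]. Stable homogeneous fields always have rational Lyapunov functions [9], but Liu and Fitzsimmons [10] found a planar cubic one with no polynomial or locally analytic Lyapunov function. We know of no earlier matching upper and lower rates for (2) at a non-exponentially stable equilibrium.

Suppose $f$ is homogeneous of degree $m\ge3$. Solutions take time of order $\varepsilon^{-(m-1)}$ to reach the ball of radius $\varepsilon$, and one might expect the degree needed to certify this ball to have the same order. We show that, for the semidefinite program that bounds the radius, the degree needed is

$$\varepsilon^{-(m-1+\gamma)+o(1)}.$$

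Here $\gamma\in[0,1]$ is the infimum of the orders of the entire, radially unbounded solutions of (2) with $\Omega=\mathbb R^n$. Specifically:

1. Theorem 10 proves this in every dimension. The upper bound includes the degrees of all SOS multipliers, and the lower bound uses only pointwise inequalities.
2. Theorem 12 proves the corresponding law for the volume problem of [1] when $f$ is a homogeneous planar focus. For other homogeneous fields with $\gamma>0$, our volume bounds do not match.
3. Theorem 14 shows that $\gamma$ takes every value in $[0,1)$ on the cubic family of [10], and that $\gamma\ge1/7$ for the main example there.
4. Theorem 15 treats the system of [2]. Its optimal area has order $d^{-1/3}$, so convergence is slow for every choice of objective.

The main idea is that one certificate of unexpectedly low degree generates an entire Lyapunov function of small order, through an infinite product of dilations. This imitates the classical construction of entire functions of regular growth [11]. To produce multipliers we approximate square roots, an idea used in [12], [13].

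Section II fixes notation and Section III defines the problems. Section IV constructs entire functions from certificates. Sections V and VI determine the rates. Section VII treats the examples and Section VIII concludes.

## II. Notation

### A. Sets and Constants

We write $|\cdot|$ for the Euclidean norm on $\mathbb C^n$, $B_r=\{x\in\mathbb R^n:|x|\le r\}$, and $\mu$ for Lebesgue measure. In the plane, $e_\theta=(\cos\theta,\sin\theta)$ and $x^\perp=(-x_2,x_1)$.

As in [1], $\Omega=\{g\ge0\}$ is compact, $g$ is a polynomial, and $\partial\Omega=\{g=0\}$. We assume $0\in\Omega^\circ$ and fix a cube $\Pi=[-\ell,\ell]^n$ whose interior contains $\Omega$.

Positive constants $c,C$ may change from line to line. They may depend on fixed data, but not on degrees or other parameters that tend to a limit.

### B. Functions and Polynomials

We write $Lu=\nabla u^Tf$. The order of an entire function $F$ is the infimum of the $\sigma>0$ for which $|F(z)|\le e^{C(1+|z|)^\sigma}$ on $\mathbb C^n$ for some $C$.

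The real polynomials and the SOS polynomials of degree at most $d$ are denoted by $\mathcal P_d$ and $\Sigma_d$. We put $\mathcal Q_d=\Sigma_d+g\Sigma_d$, so that $\mathcal Q_d\mathcal Q_{d'}\subset\mathcal Q_{d+d'+2\deg g}$.

## III. Certified Neighbourhoods and the Lyapunov Order

### A. Two Families of SOS Problems

**Definition 1.** A *certificate* is a real polynomial $V$ satisfying (2). We write $S_V=\{x\in\Omega:V(x)\le1\}$. For a fixed $\alpha>0$, let

$$v_d=\inf\{\mu(S_V):\ V\in\Sigma_d,\ \ 1-V-LV\in\mathcal Q_d,\ \ V-1-\alpha\in\Sigma_d+g\mathcal P_d\},$$

$$r_d=\inf\{\varepsilon>0:\ V\in\Sigma_d,\ \ 1-V-LV\in\mathcal Q_d,\ \ V-|x|^2/\varepsilon^2\in\mathcal Q_d\}.$$

The first is the volume minimization problem of [1]. The second certifies $S_V\subset B_\varepsilon$ and is a semidefinite program in $(\varepsilon^2V,\varepsilon^2)$. It is a regional version of Goluskin's bound [3] for $|x|^2$, with the decay rate fixed as in (2).

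Putinar's theorem (Appendix A), applied to $\{g\ge0,-g\ge0\}$, gives $|x|^2-c\in\Sigma_C+g\mathcal P_C$. Hence, for large $d$ and small $\varepsilon$, the last constraint for $r_d$ implies the last constraint for $v_d$. Therefore

$$v_d\le\mu(B_1)\,r_d^{\,n}\quad\text{when $d$ is large and $r_d$ is small.}\tag{3}$$

### B. The Lyapunov Order

Except in Lemmas 4 and 5 and Theorem 15, we assume:

**(H)** $f$ is a homogeneous polynomial vector field of degree $m\ge3$, and the origin is asymptotically stable.

Then $m$ is odd [14, Sec. 17], stability is global, and

$$L[u(s\,\cdot)](x)=s^{1-m}(Lu)(sx)\quad\text{for }s>0.\tag{4}$$

By Rosier's theorem [15], there is a positive definite $W\in C^1(\mathbb R^n)$, homogeneous of degree two, which is smooth and satisfies $LW<0$ away from the origin. Replacing it by $W(x)+W(-x)$, we take it even.

**Definition 2.** The *Lyapunov order* $\gamma=\gamma(f)$ is the infimum of the orders of the entire functions $F$ that, on $\mathbb R^n$, are real, tend to $+\infty$ at infinity, and satisfy $LF\le1-F$.

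It suffices that $F+LF$ be bounded above, since $F$ can be divided by a constant. In particular, $\gamma=0$ if $f$ has a strict homogeneous polynomial Lyapunov function.

**Lemma 3.** *We have $0\le\gamma\le1$.*

*Proof.* Let $\varphi$ be a real Schwartz function with integral one and compactly supported Fourier transform. By the Paley–Wiener–Schwartz theorem, $F=W*\varphi$ is entire of order at most one. Since $\nabla W$ is globally Lipschitz, $\nabla F-\nabla W=O(1)$ and $F-W=O(1+|x|)$. Thus $F\to\infty$ and $F+LF\le-c|x|^{m+1}+C(1+|x|^m)$. ∎

### C. Two Elementary Properties of Certificates

The first lemma shows that slow motion forces a large sublevel set.

**Lemma 4.** *Suppose $B_r\subset\Omega$ and every backward solution from $B_{r/2}$ stays in $B_r$ for time $T$. Let $V\in\mathcal P_d$ be a certificate and $U=V-1$. Then*

$$U\le e^{-T}\max_{B_r}|U|\quad\text{on }B_{r/2}.\tag{5}$$

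*If $T>d\log(2^{n+3}n)$, then $\mu(S_V\cap B_{r/2})\ge\mu(B_{r/2})/2$.*

*Proof.* Integrating $LU\le-U$ gives (5). If the last conclusion fails, then $U>0$ on a subset of $B_{r/2}$ of measure at least $2^{-n-1}\mu(B_r)$. The Remez inequality (Appendix A) and (5) then give $1\le(2^{n+3}n)^de^{-T}$. ∎

Under (H) we may take $T=cr^{1-m}$. Choosing $r$ to be a small multiple of $d^{-1/(m-1)}$, we obtain, for any fixed $r_0>0$ and every certificate $V\in\mathcal P_d$,

$$\mu(S_V\cap B_{r_0})\ge c\,d^{-n/(m-1)}.\tag{6}$$

The second lemma raises a slow decay rate $\lambda$ to the rate one required by (2).

**Lemma 5.** *Let $P\in\mathcal P_p$, $0<\lambda\le1$, and $Q=\lambda(1-P)-LP$. Choose an even integer $k\in[2/\lambda,4/\lambda]$ and put $V=\frac12+\frac12(P/2)^k$. Then $V$ and $V-P/4$ belong to $\Sigma_{kp}$, and:*

1. *If $P,Q\ge0$ on $\Omega$, then $V$ is a certificate.*
2. *If $Q$ and $P-|x|^2/\varepsilon^2$ belong to $\mathcal Q_N$, where $N\ge2$, then $r_d\le2\varepsilon$ for all $d\ge kp+2N+2\deg g$.*

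*Proof.* Put $s=P/2$ and $\beta=k\lambda/2\in[1,2]$. Then $V-P/4=\frac12(1+s^k-s)$ and

$$1-V-LV=\tfrac k4s^{k-1}Q+\tfrac12\big(1+(2\beta-1)s^k-\beta s^{k-1}\big).$$

For real $s$, the last bracket is at least $1+\beta s^{k-1}(s-1)\ge1-\beta/4>0$. Also $1+s^k-s\ge0$. Nonnegative univariate polynomials are SOS, and $s^{k-1}Q$ is a square times $sQ$. All assertions follow. ∎

## IV. A Single Certificate Generates an Entire Lyapunov Function

### A. A Cone of Homogeneous Functions

For $0<\delta\le1$ let $\Gamma_\delta=\{x+iy:|y|(1+|x|)\le\delta\}$. This set is star-shaped about the origin. For $0<\sigma<2$, let $\mathcal E_\sigma$ consist of the even entire functions $P$ that are positive on $\mathbb R^n$ and satisfy, for some $C$ and $\delta$,

$$|P(z)|\le e^{C(1+|z|)^\sigma}\ \text{ on }\mathbb C^n,\qquad |\nabla P(z)|\le C(1+|z|)^{\sigma-1}|P(z)|\ \text{ on }\Gamma_\delta.$$

Integrating from $x$ to $x+iy$ shows that $P$ has no zeros in $\Gamma_\delta$ and that

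$$|\log P(x+iy)-\log P(x)|\le C\delta'\quad\text{on }\Gamma_{\delta'},\ \text{ for }\delta'\le\delta.\tag{7}$$

Since $P$ is even, we also have

$$|z|\,|\nabla\log P(z)|\le C\min(|z|^2,|z|^\sigma)\quad\text{on }\Gamma_\delta.\tag{8}$$

The right side of (8) also bounds $\log|P(z)/P(0)|$ from above on $\mathbb C^n$, and in absolute value on $\mathbb R^n$.

The class $\mathcal E_\sigma$ is closed under products, dilations and rotations. It is closed under sums because (7) makes the arguments of the summands small. We call a polynomial *admissible* if it is even, is positive on $\mathbb R^n$, and has positive definite leading form. Admissible polynomials belong to every $\mathcal E_\sigma$.

For $P\in\mathcal E_\sigma$ and $\sigma<\rho<2$, define

$$h_\rho[P](x)=\int_0^\infty t^{-\rho-1}\log\frac{P(tx)}{P(0)}\,dt.$$

This function is homogeneous of degree $\rho$ and, by (8), is $C^1$ away from the origin. By (4),

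$$Lh_\rho[P](\xi)=\int_0^\infty t^{-\rho-m}\,\frac{LP}{P}(t\xi)\,dt\quad\text{for }|\xi|=1.\tag{9}$$

Let $\mathcal H_\rho$ be the closure of the set of all such functions in the $C^1$ norm on the unit sphere. It is a rotation invariant convex cone, because $h_\rho[PQ]=h_\rho[P]+h_\rho[Q]$ and $h_\rho[P(s\,\cdot)]=s^\rho h_\rho[P]$. It does not depend on $f$. Strict inequalities for homogeneous functions are understood away from the origin.

**Lemma 6.** *Let $0<\rho<2$, $h\in\mathcal H_\rho$ and $\eta>0$. There is $F\in\mathcal E_\rho$ such that, for all large real $x$,*

$$|\log F(x)-h(x)|+|x|\,|\nabla\log F(x)-\nabla h(x)|\le\eta|x|^\rho.$$

*Proof.* We may assume $h=h_\rho[P]$, where $P\in\mathcal E_\sigma$, $\sigma<\rho$ and $P(0)=1$. For $q>1$ put $s=(\log q)^{1/\rho}$ and

$$F(z)=\prod_{j\ge0}P(sq^{-j}z)^{\lceil q^{j\rho}\rceil}.$$

Since $\sigma<\rho<2$,

$$\sum_{j\ge0}\lceil q^{j\rho}\rceil\min(|q^{-j}z|^2,|q^{-j}z|^\sigma)\le C\min(|z|^2,|z|^\rho).$$

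By (8) and the sentence following it, the product converges locally uniformly and $F\in\mathcal E_\rho$.

Let $|\xi|=1$ and $t_j=sq^{-j}R$. For fixed $q$, removing the ceilings and adding the terms with $j<0$ gives

$$R^{-\rho}\log F(R\xi)=\log q\sum_{j\in\mathbb Z}t_j^{-\rho}\log P(t_j\xi)+O(R^{\sigma-\rho}),$$

$$R^{1-\rho}\nabla\log F(R\xi)=\log q\sum_{j\in\mathbb Z}t_j^{1-\rho}\nabla\log P(t_j\xi)+O(R^{\sigma-\rho}).$$

These are Riemann sums for $h(\xi)$ and $\nabla h(\xi)$ in the variable $\log t$, with mesh $\log q$. The integrands are jointly continuous and decay exponentially at both ends, uniformly in $\xi$. The sums therefore converge as $q\downarrow1$, uniformly in $R$ and $\xi$. Choose $q$ close to one, and then $R$ large. ∎

### B. Averaging a Certificate over All Scales

**Proposition 7.** *There are $\varepsilon_0,C_0>0$, depending only on $f$ and $\Omega$, with the following property. Let $d\ge2$ and $\varepsilon\le\varepsilon_0$. Let $V\in\mathcal P_d$ be a certificate with $V\ge0$ on $\Omega$ and $V\ge9$ on $\Omega\setminus B_\varepsilon$. If $0<\rho<2$ and*

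$$\varepsilon^{-(m-1+\rho)}>\frac{C_0\,d\log d}{\rho(2-\rho)},\tag{10}$$

*then $Lh_\rho[P]<0$ for some admissible polynomial $P$.*

*Proof.* Constants without subscripts in this proof depend only on $f$ and $\Omega$. Fix $r_0\le1$ with $B_{r_0}\subset\Omega$, and put $\varepsilon_0=r_0/4$.

By (6), $|V|\le1$ on a subset of $B_{r_0}$ of measure at least $cd^{-n}$. The Remez inequality gives $\max_{B_t}|V|\le(Cdt)^{nd}$ for $t\ge r_0$. With Markov's inequality, this yields an even integer $D$ such that $d<D\le Cd\log d$ and

$$|V(x)|+|x|^{1-m}|LV(x)|\le(2|x|/r_0)^D\quad\text{for }|x|\ge r_0.\tag{11}$$

Replace $V$ by its even part. Since $f$ is odd, this preserves (11) and all the assumed inequalities on $B_{r_0}$. For even $N$, define the admissible polynomial

$$P=1+X+Z,\qquad X=(V/4)^N,\qquad Z=(2|x|/r_0)^{ND}.$$

We estimate the contributions to (9) as $N\to\infty$, uniformly in $\xi$.

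*The term $LZ$.* We have $|LZ|\le CND\,t^{m-1}Z$ and $Z/P\le\min(1,(2t/r_0)^2)$. The contribution is at most $CND/(\rho(2-\rho))$.

*The term $LX$ for $t\ge r_0$.* By (11), $|LX|\le Nt^{m-1}Z$. The contribution is at most $CN/\rho$.

*The positive part of $LX$ for $t\le r_0$.* Here $LX\le\frac N4(V/4)^{N-1}(1-V)\le N4^{-N}$. Moreover, (2) gives $V(0)\le1$. Since $V$ is even, $|LX|\le C_VN2^{-N}t^{m+1}$ on a neighbourhood of the origin independent of $N$. The contribution tends to zero.

*The negative part of $LX$.* For $\varepsilon<t\le2\varepsilon$ we have $X\ge1\ge Z$ and $LX\le-\frac89NX$. Hence $LX/P\le-N/4$ there, and the contribution is at most $-cN\varepsilon^{-(m-1+\rho)}$.

Adding these estimates gives

$$\frac1NLh_\rho[P](\xi)\le\frac{Cd\log d}{\rho(2-\rho)}-c\,\varepsilon^{-(m-1+\rho)}+o(1).$$

For a suitable $C_0$, (10) makes this negative for large $N$. ∎

## V. The Convergence Exponent of the Radius Bound

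We now pass from entire functions back to polynomials.

**Lemma 8.** *Let $F$ be entire and real on $\mathbb R^n$, with $|F(z)|\le e^{C(1+|z|)^\sigma}$ and $\sigma>0$. For large $R$ there is a real polynomial $F_R$ of degree $O(R^\sigma)$ such that*

$$|F_R(z)-F(Rz)|+|R^{m-1}LF_R(z)-(LF)(Rz)|\le\tfrac12$$

*at all complex points within distance one of $\Pi$.*

*Proof.* On any fixed ball, Cauchy's estimates bound the homogeneous term of degree $j$ of $F(Rz)$, and its gradient, by $e^{CR^\sigma}2^{-j}$. Truncate the series at a large multiple of $R^\sigma$. The remainder and its gradient are then at most $e^{-R^\sigma}$, and (4) completes the proof. ∎

**Proposition 9.** *Let $0<\rho<2$.*

1. *If $h\in\mathcal H_\rho$ and $Lh<0$, then $h>0$, $\gamma\le\rho$, and $r_d=O(d^{-1/(m-1+\rho)})$.*
2. *If $\gamma<\rho$, then $Lh_\rho[P]<0$ for some admissible polynomial $P$.*

*Proof.* **Proof of the first statement.** The function $h$ decreases strictly to zero along nonzero solutions, so $h>0$. Lemma 6 gives $F\in\mathcal E_\rho$ such that, for large real $x$,

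$$\log F(x)\ge c|x|^\rho,\qquad G(x):=\frac{LF(x)}{F(x)}\le-c|x|^{m-1+\rho}.$$

Thus $F\to\infty$ and $F+LF$ is bounded above. Hence $\gamma\le\rho$.

The function $G$ is holomorphic and $O(|x|^{m-1+\rho})$ on the complex ball of radius $\delta/(2+|x|)$ about a large real $x$. For small $\delta'$, Cauchy's estimate gives

$$|G(x+iy)-G(x)|\le C\delta'|x|^{m-1+\rho}\quad\text{on }\Gamma_{\delta'}.$$

Using also (7), fix $\delta'$ so that $F$ and $-1-G$ have arguments in $[-\pi/8,\pi/8]$ at all large points of $\Gamma_{\delta'}$. At such points, $\operatorname{Re}(-F-LF)\ge0$ and $\operatorname{Re}F\ge|z|^2$. The rest of $\Gamma_{\delta'}$ is bounded, so there is $M>0$ with

$$\operatorname{Re}(M-F-LF)\ge2,\qquad\operatorname{Re}(M+F-z^Tz)\ge2\quad\text{on }\Gamma_{\delta'}.$$

If $z$ is within distance $c/R^2$ of $\Pi$, then $Rz\in\Gamma_{\delta'}$. At these points, Lemma 8 shows that the polynomials

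$$Q_1=M-F_R-R^{m-1}LF_R,\qquad Q_2=M+F_R-R^2z^Tz$$

have real part at least one and modulus at most $e^{CR^\rho}$. Their degrees are $O(R^\rho)$. By Lemma 16 in Appendix A, they belong to $\mathcal Q_N$ with $N=O(R^{2+\rho})$.

Put $P=(M+F_R)/(2M)$ and $\lambda=R^{1-m}$. Then

$$\lambda(1-P)-LP=\frac{\lambda Q_1}{2M},\qquad P-\frac{R^2|x|^2}{2M}=\frac{Q_2}{2M}.$$

Since $m-1\ge2$, Lemma 5 gives $r_d\le C/R$ whenever $d\ge CR^{m-1+\rho}$. This is the asserted rate.

**Proof of the second statement.** Fix $\sigma\in(\gamma,\rho)$ and take $F$ as in Definition 2, of order less than $\sigma$. Replacing it by $1+\tau(F-1)$ with small $\tau>0$, we may assume $F\ge\frac12$ on $\mathbb R^n$.

By Lemma 8, the polynomial $\tilde P=F_R/2$ satisfies $\tilde P\ge0$ and $L\tilde P\le R^{1-m}(1-\tilde P)$ on $\Omega$. Since $F\to\infty$, it also satisfies $\tilde P\ge36$ on $\Omega\setminus B_{C/R}$. Lemma 5 gives a nonnegative certificate of degree $O(R^{m-1+\sigma})$ that is at least $9$ on $\Omega\setminus B_{C/R}$. For large $R$, condition (10) holds and Proposition 7 applies. ∎

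**Theorem 10.** *Assume (H). For every $\rho>\gamma$ there are $c,C>0$ such that, for all large $d$,*

$$c\,(d\log d)^{-1/(m-1+\gamma)}\le r_d\le C\,d^{-1/(m-1+\rho)},$$

$$c\,d^{-n/(m-1)}\le v_d\le C\,d^{-n/(m-1+\rho)}.$$

*In particular, $r_d=d^{-1/(m-1+\gamma)+o(1)}$. The lower bounds remain valid when the SOS constraints are replaced by the corresponding pointwise inequalities.*

*Proof.* By Lemma 3 we may assume $\rho<2$. The upper bounds follow from the two parts of Proposition 9 and from (3). Inequality (6) gives the lower bound on $v_d$, and also that on $r_d$ when $\gamma=0$.

Suppose $\gamma>0$, and let $V\in\mathcal P_d$ be a certificate with $V\ge|x|^2/\varepsilon^2$ on $\Omega$. We may assume $3\varepsilon\le\varepsilon_0$. By Propositions 7 and 9, condition (10), with $3\varepsilon$ in place of $\varepsilon$, fails for every exponent in $(0,\gamma)$. Letting the exponent increase to $\gamma$ gives $\varepsilon^{-(m-1+\gamma)}\le Cd\log d$. ∎

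## VI. The Convergence Exponent of Volume Minimization for Planar Foci

Theorem 10 does not settle the volume problem. A set $S_V$ of small volume may have long thin arms, and $V-1$ may be very small outside it. We now overcome both difficulties for planar foci.

A planar field satisfying (H) is a *focus* if $x_1f_2-x_2f_1$ vanishes only at the origin. After a reflection if necessary, (1) becomes

$$\dot\theta=|x|^{m-1}\omega(\theta),\qquad\frac{d\log|x|}{d\theta}=a(\theta).$$

Here $\omega>0$ and $a$ are smooth and $\pi$-periodic, and $a$ has negative mean. Put $A(\theta)=\int_0^\theta a$. If $h$ is homogeneous of degree $\rho$, we write $h(\theta)=h(e_\theta)$, so that $Lh(e_\theta)=\omega(h'+\rho ah)$.

We first show that, for a focus, a non-strict inequality is enough to bound $\gamma$.

**Lemma 11.** *Let $f$ be a focus and $0<\rho<1$. Suppose $h$ lies in the $L^1$ closure of $\mathcal H_\rho$ on the circle, $0<c_0\le h\le1$, and $he^{\rho A}$ is nonincreasing. Then $\gamma\le\rho$.*

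*Proof.* Let $\varphi\ge0$ be a smooth approximate identity on the circle. Convolution with $\varphi$ preserves the closed, rotation invariant cone $\mathcal H_\rho$ and is continuous from $L^1$ to $C^1$. Hence $h*\varphi\in\mathcal H_\rho$. Since $h'+\rho ah\le0$ in distributions,

$$(h*\varphi)'+\rho a\,(h*\varphi)\le\rho\big(a\,(h*\varphi)-(ah)*\varphi\big).$$

The right side tends uniformly to zero as the support of $\varphi$ shrinks. So, for every $\eta>0$, Lemma 6 gives $F\in\mathcal E_\rho$ with

$$\tfrac{c_0}2|x|^\rho\le\log F\le2|x|^\rho,\qquad LF/F\le\eta|x|^{m-1+\rho}\quad\text{for large }|x|.\tag{12}$$

The following choices do not depend on $\eta$. Define $R_0$ by $c_0R_0^\rho=20$. Choose $r_1\in(0,1)$ and an admissible polynomial $V_0$ such that

$$V_0\le\tfrac12\ \text{ on }B_{r_1},\qquad V_0\ge1\ \text{ for }1\le|x|\le2,\qquad LV_0<0\ \text{ for }r_1\le|x|\le R_0.$$

To obtain it we use the device of [1]. For large $M$, approximate $\sqrt{1/4+MW}$ in $C^1(B_{R_0})$ by an even polynomial $p$. Then add a small positive multiple of $(1+|x|^2)^{\deg p+1}$ to $p^2$. Finally, choose $\tau>0$ with $\tau\log^+V_0\le c_0|x|^\rho/8$ for $|x|\ge R_0$.

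Fix $\rho'\in(\rho,2)$. For large $k$, define $P=1+X+Z\in\mathcal E_\rho$ by

$$X(x)=e^{-5k}F(k^{1/\rho}x),\qquad Z=V_0^{\lfloor\tau k\rfloor}.$$

By (12), $X\le e^{-k}$ on $B_2$, and $Z/X\le e^{-2k}$ outside $B_{R_0}$. We estimate (9) with exponent $\rho'$ as $k\to\infty$.

For $t\le1$, (8) gives $|LX|\le C_Fk^{2/\rho}e^{-k}t^{m+1}$, which contributes $o(1)$. For $t\ge1$, (4) and (12) give $LX/P\le\eta kt^{m-1+\rho}$, which contributes at most $\eta k/(\rho'-\rho)$.

For $t\le r_1$ we have $|LZ|\le Ck2^{-\tau k}t^{m+1}$. For $t\ge R_0$ we have $|LZ|/P\le Cke^{-2k}t^{m-1}$. Both ranges contribute $o(1)$. Between them $LZ\le0$. On $[1,2]$ we have $Z\ge P/3$, so $LZ/P\le-ck$ with $c$ independent of $\eta$.

Consequently $Lh_{\rho'}[P]\le k\big(\eta/(\rho'-\rho)-c\big)+o(1)$ on the circle. This is negative for small $\eta$ and large $k$. Proposition 9 gives $\gamma\le\rho'$, and we let $\rho'\downarrow\rho$. ∎

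**Theorem 12.** *If $f$ satisfies (H) and is a planar focus, then*

$$v_d=d^{-2/(m-1+\gamma)+o(1)}.$$

*The same formula holds for the infimum of $\mu(S_V)$ over all certificates $V\in\mathcal P_d$.*

*Proof.* By Theorem 10 and (6), only the lower bound for $\gamma>0$ remains. Suppose it fails. Then there are $0<\sigma<\gamma$ and certificates $V\in\mathcal P_d$, along a sequence $d\to\infty$, with $\mu(S_V)\le d^{-2/(m-1+\sigma)}$.

Fix $\sigma<\sigma'<\rho<\gamma$, and note that $\rho<1$. Put

$$S=S_V,\qquad r=d^{-1/(m-1+\sigma')},\qquad w=\mu(S)/r^2\to0.$$

Let $U$ be the positive multiple of $V-1$ with $\max_{B_r}|U|=\frac12$. Define

$$u=\log^+|U|,\qquad h(\theta)=\int_0^\infty t^{-\rho-1}u(te_\theta)\,dt,\qquad H=\max_\theta h(\theta).$$

We have $u=0$ on $B_r$, and Chebyshev's growth bound gives $u(x)\le d\log(2|x|/r)$ outside $B_r$. We will apply Lemma 11 to a limit of the functions $h/H$.

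**Part 1: $S$ is thin on every ray.** Put $\Lambda=e^{-A(2\pi)}>1$. Choose $t_*>0$ so that solutions starting in $B_{t_*}$ stay in $\Omega$. Since $LU\le-U$, those starting in $S\cap B_{t_*}$ stay in $S$.

The solution through $se_\theta$ later passes through $se^{A(\theta')-A(\theta)}e_{\theta'}$ for each $\theta'\ge\theta$. Let $r/(2\Lambda)\le t\le t_*/\Lambda$. During one turn, the set $S\cap[t,\Lambda t]e_\theta$ sweeps out a subset of $S$ of area at least $ct^2\int_t^{\Lambda t}\mathbf 1_S(se_\theta)\,ds/s$. Hence

$$\int_t^{\Lambda t}\mathbf 1_S(se_\theta)\,\frac{ds}s\le Cw.\tag{13}$$

**Part 2: $H$ is large.** Choose $s_0e_\theta\in B_r$ at which $|U|=\frac12$. By (5) and (13), $0<U(se_\theta)\le\exp(-cr^{1-m})$ on a subset of $[r/(2\Lambda),r/2]$ of length at least $cr$. Lemma 17 in Appendix A, applied to $s\mapsto U(se_\theta)$ with $t=r$, gives

$$-\log2\le-cr^{1-m}+C\int_{|s|\ge r}u(se_\theta)\frac r{s^2}\,ds\le-cr^{1-m}+Cr^\rho H.$$

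Therefore $H\ge cr^{-(m-1+\rho)}$, and so

$$d\log d=o(H).\tag{14}$$

**Part 3: $S$ contributes little to $h$.** Fix any $\theta$ and put $M(t)=\max_{|s|\le t}u(se_\theta)$. Lemma 17 gives

$$M(t)\le C\int_{\mathbb R}u(se_\theta)\frac t{t^2+s^2}\,ds.$$

Since $\rho<1$, Tonelli's theorem yields $\int_0^\infty t^{-\rho-1}M(t)\,dt\le CH$. Apply (13) on the intervals $[\Lambda^ir,\Lambda^{i+1}r]$. As $M$ is nondecreasing,

$$\int_0^{t_*/\Lambda}t^{-\rho-1}(u\mathbf 1_S)(te_\theta)\,dt\le Cw\sum_{i\ge0}(\Lambda^ir)^{-\rho}M(\Lambda^{i+1}r)\le CwH.\tag{15}$$

**Part 4: passing to the limit.** Let $\theta_1\le\theta_2\le\theta_1+2\pi$ and $\lambda=e^{A(\theta_2)-A(\theta_1)}$. For $t$ below a small fixed constant,

$$u(\lambda te_{\theta_2})\le u(te_{\theta_1})\quad\text{unless }\lambda te_{\theta_2}\in S.$$

Indeed, if the later point is outside $S$, then $U$ is positive and decreasing on the connecting arc. Integrate against $t^{-\rho-1}dt$. The exceptional values of $t$ contribute $O(wH)$ by (15), and values above the constant contribute $O(d\log d)$. By (14), uniformly in the angles,

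$$\lambda^\rho h(\theta_2)\le h(\theta_1)+o(H).$$

Taking $\theta_2$ to be a maximum point shows that $h\ge c_0H$ for a fixed $c_0>0$. The inequality also shows that $he^{\rho A}/H$ is within $o(1)$ of its running minimum on $[0,4\pi]$. By Helly's selection theorem, a subsequence of $h/H$ converges pointwise. Its limit $h_\infty$ is $2\pi$-periodic, satisfies $c_0\le h_\infty\le1$, and makes $h_\infty e^{\rho A}$ nonincreasing. Since $a$ is $\pi$-periodic, $\frac12(h_\infty(\theta)+h_\infty(\theta+\pi))$ has the same properties.

It remains to place this last function in the $L^1$ closure of $\mathcal H_\rho$. For fixed $U$ put $p=1+U^{2N}+\eta|x|^{2Nd+2}$. The polynomial $P(x)=p(x)p(-x)$ is admissible. Letting $\eta\downarrow0$ and then $N\to\infty$, we have

$$\tfrac1{2N}h_\rho[P](\theta)\to h(\theta)+h(\theta+\pi)\quad\text{in }L^1.$$

The first limit follows by dominated convergence. For the second, $\frac1{2N}\log\frac{1+U(x)^{2N}}{1+U(0)^{2N}}$ differs from $u(x)$ by at most $1/N$ everywhere, and by at most $C_U4^{-N}|x|$ on $B_r$.

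Lemma 11 now gives $\gamma\le\rho$, a contradiction. ∎

**Corollary 13.** *The Lyapunov order is continuous on the set of planar foci of degree $m$.*

*Proof.* The condition $Lh<0$ is open in $f$, so Proposition 9 gives upper semicontinuity.

Conversely, suppose $f_j\to f$ and $\gamma(f_j)<\rho<1$. Proposition 9 gives positive $h_j\in\mathcal H_\rho$, with maximum one on the circle, such that $h_je^{\rho A_j}$ decreases. Periodicity gives a uniform positive lower bound on $h_j$. Helly's theorem and Lemma 11 then yield $\gamma(f)\le\rho$. Since $\gamma\le1$, this proves lower semicontinuity. ∎

## VII. Examples

### A. A Cubic Family with a Continuum of Exponents

Liu and Fitzsimmons [10] consider the foci

$$f_b(x)=|x|^2x^\perp+\big(b(x_1^2-x_2^2)-|x|^2\big)x,\qquad b\ge0,$$

for which $a(\theta)=b\cos2\theta-1$. Every nonzero solution has size of order $t^{-1/2}$. They exclude homogeneous polynomial Lyapunov functions for $b\ge4$ by bounding a Fourier coefficient, and their main example is $f_5$. Inequality (17) below is an analogue of their bound for positive order.

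**Theorem 14.** *We have $\gamma(f_0)=0$, $\gamma(f_b)>0$ for $b>4$, $\gamma(f_5)\ge1/7$, and $\gamma(f_b)\to1$ as $b\to\infty$. For every $\beta\in(2/3,1]$, there is $b\ge0$ for which $v_d=d^{-\beta+o(1)}$.*

*Proof.* For $b=0$, $|x|^2$ is a strict Lyapunov function. Now suppose $\gamma(f_b)<\rho<1$. By Proposition 9, there is an admissible polynomial $P$ such that $h=h_\rho[P]$ is positive and

$$h'+\rho(b\cos2\theta-1)h<0.\tag{16}$$

**Part 1: a bound on Fourier coefficients.** Every polynomial $p$ that is positive on $\mathbb R$ satisfies

$$\int_0^\infty\log\frac{p(s)p(-s)}{p(0)^2}\,\frac{ds}{s^2}\ge0.$$

Indeed, the quotient is the product of $|1-s^2/\zeta^2|\ge|1-s^2/|\zeta|^2|$ over the roots $\zeta$, and $\int_0^\infty s^{-2}\log|1-s^2|\,ds=0$.

Apply this to $p(s)=P(te_\theta+tse_\theta^\perp)$ and integrate against $t^{-\rho-1}dt$. Writing $\psi=\arctan s$, we get

$$\int_0^\infty\Big[(1+s^2)^{\rho/2}\big(h(\theta+\psi)+h(\theta-\psi)\big)-2h(\theta)\Big]\frac{ds}{s^2}\ge0.$$

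Fubini's theorem applies for $s\le1$ because the second difference of $\log P$ is $O(s^2\min(1,t^2))$. It applies for $s\ge1$ because $\rho<1$.

The left side is a nonnegative function of $\theta$ with Fourier coefficients $M_k\hat h_k$, where

$$M_k=\int_{\mathbb R}\big[(1+s^2)^{\rho/2}\cos k\psi-1\big]\frac{ds}{s^2}.$$

Hence $|M_k\hat h_k|\le M_0\hat h_0$. Put $I=\int_{\mathbb R}(1+s^2)^{\rho/2-1}ds$. We have $\cos2\psi=1-2s^2/(1+s^2)$ and $\cos4\psi=1-8s^2/(1+s^2)^2$, so integration by parts gives

$$M_0=\rho I,\qquad M_2=(\rho-2)I,\qquad M_4=\Big(\rho-\frac{8(1-\rho)}{2-\rho}\Big)I.$$

Therefore, with the second bound restricted to $\rho\le\frac12$,

$$\frac{|\hat h_2|}{\hat h_0}\le q_2:=\frac\rho{2-\rho},\qquad\frac{|\hat h_4|}{\hat h_0}\le q_4:=\frac{\rho(2-\rho)}{8-10\rho+\rho^2}.\tag{17}$$

**Part 2: consequences for $\gamma$.** Let $b\ge1$ and $\rho\le\frac12$. Multiply (16) by $1+\cos2\theta$ and integrate by parts. By (17),

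$$\frac b2-1\le\frac{2q_2}\rho+(b-1)q_2+\frac b2q_4.$$

Since $2q_2/\rho=1+q_2$, this reads $\frac12-\frac2b\le q_2+\frac12q_4$. For $b>4$ it fails when $\rho$ is small, so $\gamma(f_b)>0$. For $b=5$ it fails at $\rho=1/7$, because $\frac1{13}+\frac{13}{646}<\frac1{10}$.

Now fix any $\rho\in(0,1)$. By (16) and $\pi$-periodicity, $h(\theta)e^{\rho b\sin(2\theta)/2}$ varies by a factor of at most $e^{\rho\pi}$. As $b\to\infty$, the probability measure proportional to $h\,d\theta$ would therefore concentrate where $\sin2\theta=-1$. This contradicts $q_2<1$. Thus $\gamma(f_b)\ge\rho$ for all large $b$.

By Corollary 13, $\gamma(f_b)$ takes every value in $[0,1)$. Theorem 12 gives the last assertion. ∎

### B. The System of Ahmadi and El Khadir

Let $W_*=(x_1^4+x_2^4)/|x|^2$. The field of [2], which is Example 3 of [1], is

$$f_*=|x|^4(\nabla W_*)^\perp-|x|^6\nabla W_*.$$

It is not homogeneous. Since [1] rescales this field by a factor of $1000$, we keep track of such a factor.

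**Theorem 15.** *There are $c,C>0$, independent of $\kappa\ge1$, such that for the field $\kappa f_*$ and all $d\ge d_0(\kappa)$,*

$$c\,(\kappa d)^{-1/3}\le v_d\le\pi r_d^2\le C\,(\kappa d)^{-1/3}.$$

*Proof.* In this proof $L$ refers to $f_*$. We have $|x|^2/2\le W_*\le|x|^2$ and $LW_*=-|x|^6|\nabla W_*|^2$. By homogeneity and Euler's identity,

$$-C|x|^6\le LW_*/W_*\le-2|x|^6.$$

A backward solution from $B_{r/2}$ cannot leave $B_r$ before $W_*$ has doubled. Lemma 4 thus applies with $T=c/(\kappa r^6)$ and gives the lower bound. By (3), it remains to bound $r_d$.

**Part 1: approximating powers of $W_*$ by forms.** We claim that, for large $j$, there is a real form $Y_j$ of degree $4j$ with

$$Y_j=W_*^{2j}\big(1+O(e^{-cj})\big)\quad\text{on }\{x+iy:|y|<c|x|\}.\tag{18}$$

Put $\zeta=e^{4i\theta}$ and $\nu=3-2\sqrt2$. Then $w=W_*(e_\theta)=(3+\cos4\theta)/4$ is a constant multiple of $(1+\nu\zeta)(\zeta+\nu)/\zeta$. Define

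$$\Psi=\frac{\zeta+\nu}{1+\nu\zeta},\qquad\Theta=(\Psi^2/\zeta)^j.$$

Both have modulus one on the unit circle, which we give its normalized measure.

Let $\mathcal X$ be the space of functions $p/w^{2j}$, where $p$ is a Laurent polynomial in $\zeta$ with exponents in $[-j,j]$. For real-valued $p$, $|x|^{4j}p$ is a real form of degree $4j$. If $H^2$ denotes the Hardy space, then $\zeta^{-j}w^{-2j}H^2=\overline\Theta H^2$. Hence $\mathcal X=\overline\Theta H^2\cap\Theta\overline{H^2}$. It follows that the functions $\Theta u+\overline{\Theta v}$, with $u,v\in\zeta H^2$, are dense in $\mathcal X^\perp$.

On $|\zeta|=1/5$ we have $|\Psi^2/\zeta|\le3/4$. So the Fourier coefficients of nonpositive index of $\Theta$, and likewise of $\Theta^2$, have absolute sum at most $\eta=2(3/4)^j$. Consequently

$$\Big|\int(\Theta u+\overline{\Theta v})\Big|\le\eta(\|u\|_2+\|v\|_2),\qquad\|\Theta u+\overline{\Theta v}\|_2^2\ge(1-\eta)(\|u\|_2^2+\|v\|_2^2).$$

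For large $j$, the projection of $1$ onto $\mathcal X$ is therefore $1+E$ with $\|E\|_2\le2\eta$. It is real because $\mathcal X$ is invariant under conjugation.

The function $\Psi^{2j}E$ belongs to $H^2$. Thus $|E|\le C\eta|\Psi|^{-2j}\le Ce^{-cj}$ on a fixed circle of radius slightly less than one. Reflection and the maximum principle extend this bound to an annulus about the unit circle. Since $\zeta=(z_1+iz_2)^2/(z_1-iz_2)^2$, this proves (18).

**Part 2: constructing the certificate.** For small $\varepsilon$, take $j=\lceil C\log(1/\varepsilon)\rceil$ so that $e^{-j}$ and the relative error in (18) are $O(\varepsilon^3)$. Put

$$\lambda=j\varepsilon^6,\qquad Y=Y_j/(C_1\varepsilon)^{4j},\qquad P=\tfrac12+Y.$$

Since $|Y_j|\le2$ on $B_1$, we have $|Y_j(z)|\le(C|z|)^{4j}$ on $\mathbb C^2$. Choose $C_1$ so that $|Y|\le e^{-j}$ for $|z|\le4\varepsilon$. Then $|LY|\le C\varepsilon^7$ for $|z|\le2\varepsilon$.

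Next let $z=x+iy$ lie within distance $c\varepsilon/j$ of $\Pi$, with $|x|\ge\varepsilon$. By (18) and Cauchy's estimate,

$$LY/Y=2j\,LW_*/W_*+O(\varepsilon^3|x|^4).$$

At the real point $x$ we have $-\lambda-2jLW_*/W_*\ge3j|x|^6$. For small $c$, both $Y$ and $-\lambda-LY/Y$ therefore have arguments in $[-\pi/8,\pi/8]$ at $z$, and

$$\operatorname{Re}(-\lambda Y-LY)\ge0,\qquad\operatorname{Re}Y\ge\tfrac14\Big(\frac{|x|}{2C_1\varepsilon}\Big)^{4j}.$$

Combining the two regions and choosing a large constant $C_2$, we obtain

$$\operatorname{Re}\big(\lambda(1-P)-LP\big)\ge\lambda/4,\qquad\operatorname{Re}\big(P-z^Tz/(C_2\varepsilon)^2\big)\ge1/4$$

within distance $c\varepsilon/j$ of $\Pi$. After division by these lower bounds, both polynomials have modulus at most $\exp(C\log^2(1/\varepsilon))$ there. Lemma 16 places them in $\mathcal Q_N$ with $N=O(\varepsilon^{-1}\log^3(1/\varepsilon))$.

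For $\varepsilon$ small in terms of $\kappa$, apply Lemma 5 to $\kappa f_*$ with rate $\kappa\lambda\le1$. The degree required is at most $16j/(\kappa\lambda)+2N+2\deg g\le17/(\kappa\varepsilon^6)$. Hence $r_d\le2C_2\varepsilon$ whenever $d\ge17/(\kappa\varepsilon^6)$. ∎

## VIII. Conclusion

For stable homogeneous fields of degree at least three, the convergence exponent of the SOS radius bound is determined by the degree of the field and its Lyapunov order. For planar foci, the same two numbers determine the exponent of the volume problem of Jones and Peet. The obstruction to polynomial Lyapunov functions can therefore change the rate, and it does so continuously along a family of cubic systems.

We have not determined the volume exponent when $\gamma>0$ and the field is not a planar focus, nor the effect of general higher-order terms. We also do not know whether $\gamma=1$ occurs.

## Appendix A: Miscellaneous Results

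We use the following classical results, in which $p\in\mathcal P_d$.

- *Remez inequality* [16]. If $K\subset\mathbb R^n$ is a convex body and $E\subset K$ has positive measure, then $\max_K|p|\le(4n\mu(K)/\mu(E))^d\sup_E|p|$.
- *Markov and Chebyshev bounds.* We have $\max_{B_r}|\nabla p|\le d^2r^{-1}\max_{B_r}|p|$. For $|x|\ge r$, we have $|p(x)|\le(2|x|/r)^d\max_{B_r}|p|$.
- *Putinar's theorem* [17]. Suppose $\{g_1\ge0\}$ is compact and $p>0$ on $\{g_1\ge0,\dots,g_k\ge0\}$. Then $p=s_0+\sum s_ig_i$ with each $s_i$ SOS.

The next lemma combines approximation of a square root, as in [12], [13], with certificates for Chebyshev polynomials, as in [18].

**Lemma 16.** *Let $K\ge1$ and $e^{-K}\le\delta\le1$. Suppose a real polynomial $Q$ of degree at most $K$ satisfies $\operatorname{Re}Q\ge1$ and $|Q|\le e^K$ at all complex points within distance $\delta$ of $\Pi$. Then $Q\in\mathcal Q_N$ for some $N\le CK/\delta$, where $C$ depends only on $g$ and $\Pi$.*

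*Proof.* Let $T_{\mathbf k}(x)=\prod_iT_{k_i}(x_i/\ell)$ be the Chebyshev basis on $\Pi$. The function $\sqrt{Q-1/2}$ is holomorphic on a product of Bernstein ellipses of parameter $e^{c\delta}$. Its coefficients are therefore real and bounded by $Ce^Ke^{-c\delta\sum k_i}$.

Let $q$ be its truncation at degree $M=\lceil C'K/\delta\rceil$ in each variable, and write $Q-\frac12-q^2=\sum E_{\mathbf k}T_{\mathbf k}$. This polynomial is bounded on $\Pi$ by $Ce^{2K}\delta^{-2n}e^{-c\delta M}$. For large $C'$, uniformly in $K$ and $\delta$,

$$\sum|E_{\mathbf k}|\le C(2M+1)^ne^{2K}\delta^{-2n}e^{-c\delta M}\le\tfrac12.$$

Thus $Q-q^2$ is a nonnegative combination of $1$ and the polynomials $1\pm T_{\mathbf k}$. Now

$$1\pm T_{\mathbf k}=\tfrac12(1\pm T_{\mathbf k})^2+\tfrac12\sum_i\big(1-T_{k_i}(x_i/\ell)^2\big)\prod_{l<i}T_{k_l}(x_l/\ell)^2.$$

Each $1-T_{k_i}(x_i/\ell)^2$ is a square times $\ell^2-x_i^2$, and $\ell^2-x_i^2\in\mathcal Q_C$ by Putinar's theorem. Hence $Q\in\mathcal Q_{CM}$. ∎

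**Lemma 17.** *Let $t>0$ and $s_0\in[-t,t]$. There is a probability density $\chi$ on $\mathbb R$, lying between two absolute positive multiples of $t/(t^2+s^2)$, such that every univariate polynomial $p$ satisfies*

$$\log|p(s_0)|\le\int_{\mathbb R}\log|p(s)|\,\chi(s)\,ds.$$

*Proof.* Translating and scaling, we may take $s_0=0$ and $t=1$. For nonreal $z=x+iy$,

$$\log|p(z)|\le\frac1\pi\int_{\mathbb R}\frac{|y|}{(s-x)^2+y^2}\log|p(s)|\,ds.$$

Indeed, for $p(s)=s-\zeta$ the right side equals $\log\max(|z-\zeta|,|z-\bar\zeta|)$. Averaging over the unit disc and using subharmonicity gives the claim with

$$\chi(s)=\frac1{\pi^2}\int_{x^2+y^2\le1}\frac{|y|}{(s-x)^2+y^2}\,dx\,dy.$$

Integrating first in $x$ shows that $\chi\le2/\pi$. Also $\chi(s)\ge c/(1+|s|)^2$, and $\chi(s)\le C/s^2$ for $|s|\ge2$. ∎
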